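# A sharp logarithmic exponent for almost everywhere convergence of the SMOTE density

Claude

*Autonomous unpublished manuscript*

## Abstract

The synthetic minority oversampling technique (SMOTE) enlarges a rare class by interpolating between a minority sample and one of its $K$ nearest neighbors. For $N$ independent minority samples with density $f$ on $\mathbb R^d$, Elreedy, Atiya and Kamalov expressed the unconditional density of a synthetic sample as a double integral. We study when this integral converges pointwise to $f$ as $K/N\to0$. We prove convergence at almost every point where $f>0$, provided that $\int f(\log_+f)^{1/2}<\infty$. On the line, no condition is needed. In every dimension $d\ge2$, the exponent $1/2$ cannot be lowered. We construct a density that is bounded below on a cube and satisfies the condition with every smaller exponent, yet for every fixed $K$ its SMOTE densities form an unbounded sequence at almost every point of the cube.

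**Keywords** SMOTE · Class imbalance · Distribution density · Almost everywhere convergence · Bilinear maximal function

## 1 Introduction

When one class is much rarer than another, a common remedy is to add synthetic samples to it before training a classifier. The best known generator is SMOTE (Chawla et al., 2002), which places new samples on segments joining nearby minority samples. These samples are then treated as genuine, so it matters whether their density resembles the minority density $f$.

Elreedy et al. (2023) derived an exact formula for the SMOTE density and left its deviation from $f$ to future work. Later papers proved that the probabilities of fixed sets converge. This does not settle whether the formula itself converges to $f(z)$ at a typical point $z$. The pointwise question is natural in classification, since the Bayes rule compares the values of the class densities at the query point.

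This paper makes three contributions.

- We prove that, as $K/N\to0$, the SMOTE density converges to $f$ almost everywhere on $\{f>0\}$ whenever $\int f(\log_+f)^{1/2}<\infty$. This covers every density of finite differential entropy. It requires no continuity, boundedness or tail assumption.
- We prove that the exponent $1/2$ is optimal in every dimension $d\ge2$. Below it, the SMOTE density can have infinite upper limit almost everywhere on the support of $f$, even for the default $K=5$.
- We prove that for $d=1$ convergence holds almost everywhere on $\{f>0\}$ for every density.

Section 2 reviews earlier results and the techniques we borrow. Section 3 states and proves the theorem. Section 4 gives examples, and Section 5 lists the remaining questions.

## 2 Related work

Elreedy and Atiya (2019) approximate the mean and covariance of SMOTE samples, and Elreedy et al. (2023) obtain their density. The closest later work is by Sakho et al. (2026). They rederive the density formula probabilistically. In a setting with bounded support, they prove that the probability of each Borel set converges when $K/N\to0$. They also bound the SMOTE density near the boundary of a ball-shaped support.

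Kamalov et al. (2026) treat real-valued data. They prove that the distance from a synthetic sample to its seed tends to zero in probability, and in mean for compact support. Ahmad et al. (2025) and Xia and Klusowski (2026) bound the excess risk of classifiers trained after SMOTE. None of these results gives pointwise convergence of the density, and we know of no earlier example of its almost everywhere divergence.

Our problem reduces to a bilinear average over the segments through a point. On the line, with the interpolation weight frozen at $1/2$, the associated operator is the bilinear maximal function. Lacey (2000) proved $L^p$ bounds for it, and its full range of boundedness was obtained recently (see Alves & Grafakos, 2026). Assani and Buczolich (2008) showed that it fails on $L^1\times L^1$. SMOTE also averages over the weight, and our question concerns classes larger than every $L^p$ with $p>1$. We do not use these results.

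Several ideas in the proofs are classical. Combining a Calderón–Zygmund decomposition with Fourier decay goes back to Christ and Stein (1987); see also Seeger et al. (2003). Gaining decay by averaging over a parameter is in the spirit of Kaufman (1968). The counterexample uses multiplicative cascades (Kahane & Peyrière, 1976), assembled by a Borel–Cantelli argument as in Stein (1961). The new ingredients are the estimate that yields the exponent $1/2$ (Lemma 4) and the position-dependent cascades that match it (Lemma 5).

## 3 SMOTE density analysis

### 3.1 SMOTE algorithm

Let $X_1,\dots,X_N$ be independent with density $f$ on $\mathbb R^d$, and let $1\le K\le N-2$.

**Algorithm 1** (Chawla et al., 2002)

1. Draw a seed $X$ uniformly from the $N$ samples.
2. Draw $Y$ uniformly from the $K$ other samples nearest to $X$ in Euclidean distance.
3. Draw $w$ uniformly from $[0,1]$ and return $Z=(1-w)X+wY$.

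As in Elreedy et al. (2023), the law of $Z$ includes the randomness of the training sample. We denote its density by $p_{N,K}$.

### 3.2 Notation

Let $\mu$ be the law with density $f$, and let $|E|$ denote Lebesgue measure. We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $\log_+=\max(\log,0)$. Dyadic cubes are half-open, and $3Q$ is the concentric triple of $Q$. The symbol $\lesssim$ hides constants that depend only on $d$, unless stated otherwise. The centered Hardy–Littlewood maximal function $Mg$ satisfies $|\{Mg>\lambda\}|\lesssim\|g\|_1/\lambda$ (Stein, 1970).

In integrals over $(w,v)\in[0,1]\times\mathbb R^d$ at a point $z$, we always put
$$x=z-wv,\qquad y=z+(1-w)v .$$
Thus $z=(1-w)x+wy$. For fixed $w$, the map $(z,v)\mapsto(x,y)$ has Jacobian one. For $0<u\le1$ and $r>0$, define
$$S_u(z)=\frac1u\int_0^1\!\!\int f(x)f(y)\,\mathbf 1\{\mu(B(x,\|v\|))\le u\}\,dv\,dw,$$
$$T_r(g,h)(z)=\frac1{|B_r|}\int_0^1\!\!\int_{B_r}g(x)h(y)\,dv\,dw .$$
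Since $\int S_1=1$, the function $S_1$ is finite almost everywhere. The form $T_r$ is symmetric in $g$ and $h$.

For fixed $w$, the average of $g(x)$ over $v\in B_r$ is the average of $g$ on $B(z,wr)$. Hence, for $g,h\ge0$,
$$T_r(g,h)\le\|h\|_\infty\,Mg. \tag{1}$$
Moreover, $|g(x)h(y)-g(z)h(z)|\le\|h\|_\infty|g(x)-g(z)|+|g(z)|\,|h(y)-h(z)|$. So if $h$ is bounded and $z$ is a Lebesgue point of both functions,
$$\lim_{r\to0}T_r(g,h)(z)=g(z)h(z). \tag{2}$$

### 3.3 Pointwise analysis of the SMOTE density

**Theorem 1** *In (a) and (b), limits are taken as $K/N\to0$, and the exceptional null sets depend only on $f$.*

*(a) For every density $f$, we have $\liminf p_{N,K}(z)\ge f(z)$ for almost every $z$. Also, $p_{N,K}(z)\to0$ for almost every $z$ outside the closed support of $\mu$.*

*(b) Suppose that $d=1$, or that*
$$\int f(\log_+f)^{1/2}<\infty. \tag{3}$$
*Then $p_{N,K}(z)\to f(z)$ for almost every $z$ with $f(z)>0$.*

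*(c) For every $d\ge2$ there is a density $f$, supported on $[0,1]^d$ and bounded below there by a positive constant, with the following two properties. First, $\int f(\log_+f)^\alpha<\infty$ for all $0<\alpha<1/2$. Second, for almost every $z\in[0,1]^d$,*
$$\limsup_{N\to\infty}p_{N,K_N}(z)=\infty$$
*for every nondecreasing sequence $K_N$ with $K_N/N\to0$.*

Thus, for $d\ge2$, the condition $\int f(\log_+f)^\alpha<\infty$ guarantees convergence $\mu$-almost everywhere if and only if $\alpha\ge1/2$. Part (a) gives $\int(f-p_{N,K})_+\to0$ by dominated convergence, so it contains the setwise convergence of Sakho et al. (2026).

**Lemma 1** *Let $H(t)=\frac{N-1}K\,\mathbb P(\mathrm{Bin}(N-2,t)\le K-1)$ and $U\sim\mathrm{Beta}(K+1,N-K-1)$. Then*
$$p_{N,K}(z)=\int_0^1\!\!\int f(x)f(y)\,H\big(\mu(B(x,\|v\|))\big)\,dv\,dw=\mathbb E\,S_U(z). \tag{4}$$

The first equality is not new. In the variables $x$ and $r=\|v\|$, it is Theorem 1 of Elreedy et al. (2023), with leading constant $(N-K-1)\binom{N-1}K$. Their printed factor $N-K$ is a slip between their Eqs. (24) and (25).

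*Proof of Lemma 1.* Distance ties have probability zero. Given a seed $x$ and another sample $y$, the latter is among the $K$ nearest exactly when at most $K-1$ of the other $N-2$ samples fall in $B(x,\|y-x\|)$. There are $N-1$ possible indices for $y$, and an eligible one is selected with probability $1/K$. So $(X,Y)$ has density $f(x)f(y)H(\mu(B(x,\|y-x\|)))$. Changing variables gives the first equality.

We have $H(1)=0$ and
$$-uH'(u)=\frac{(N-1)!}{K!\,(N-K-2)!}\,u^K(1-u)^{N-K-2},$$
which is the density of $U$. Hence $H(t)=\mathbb E[U^{-1}\mathbf 1\{t\le U\}]$, which gives the second equality. □

### 3.4 Reduction to segment averages and proof of Theorem 1(a)

**Lemma 2** *Let $z$ be a Lebesgue point of $f$ with $f(z)>0$, and write $\tau(r)=T_r(f,f)(z)$.*

*(i) If $\liminf_{r\to0}\tau(r)\ge f(z)^2$, then $\liminf_{K/N\to0} p_{N,K}(z)\ge f(z)$.*

*(ii) If $\lim_{r\to0}\tau(r)=f(z)^2$ and $S_1(z)<\infty$, then $p_{N,K}(z)\to f(z)$ as $K/N\to0$.*

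*(iii) If $\limsup_{r\to0}\tau(r)=\infty$, then $\limsup_N p_{N,K_N}(z)=\infty$ for every nondecreasing $K_N$ with $K_N/N\to0$.*

*Proof.* Fix $\varepsilon\in(0,1)$. A ball of radius $\rho$ containing $z$ lies in $B(z,2\rho)$. So there is $\rho_0>0$ such that every ball $B\ni z$ of radius at most $\rho_0$ satisfies
$$(1-\varepsilon)f(z)|B|\le\mu(B)\le(1+\varepsilon)f(z)|B|.$$
Shrinking toward $z$ shows that every larger ball containing $z$ has mass at least $(1-\varepsilon)f(z)|B_{\rho_0}|$.

The ball $B(x,\|v\|)$ always contains $z$. Define $\rho_\pm$ by $(1\mp\varepsilon)f(z)|B_{\rho_\pm}|=u$. For small $u$, the indicator in $S_u$ therefore lies between those of $\{\|v\|\le\rho_-\}$ and $\{\|v\|\le\rho_+\}$. This gives
$$\frac{\tau(\rho_-)}{(1+\varepsilon)f(z)}\le S_u(z)\le\frac{\tau(\rho_+)}{(1-\varepsilon)f(z)}. \tag{5}$$

Since $\mathbb EU=(K+1)/N\to0$, statement (i) follows from (4) and (5). In case (ii), $S_u(z)\to f(z)$. The bound $S_u\le S_1/u$ then makes $S_u(z)$ bounded on $(0,1]$, and bounded convergence applies.

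In case (iii), $\limsup_{u\to0}S_u(z)=\infty$. Put $t_N=K_N/(2N)$, so that $t_N\to0$ and $t_{N+1}\ge t_N/2$. For small $u$, take the last $N$ with $t_N\ge u$. Then $t_N<2u$, and $N\to\infty$ as $u\to0$. Markov's inequality gives $\mathbb P(\mathrm{Bin}(N-2,t_N)\ge K_N)\le1/2$, so
$$H(u)\ge H(t_N)\ge\frac{N-1}{2K_N}\ge\frac1{16u}.$$
Since $H$ is nonincreasing, (4) gives $p_{N,K_N}(z)\ge uH(u)S_u(z)\ge S_u(z)/16$. □

*Proof of Theorem 1(a).* We have $T_r(f,f)\ge T_r(f,\min(f,n))$ for every $n$. By (2), $\liminf_{r\to0} T_r(f,f)\ge f^2$ almost everywhere. Lemma 2(i) proves the first claim, which is trivial where $f=0$.

For the second claim, fix $\varepsilon,R>0$ and put
$$\Psi(z)=\int_0^1\!\!\int_{\|v\|\ge\varepsilon}\frac{f(x)f(y)}{\mu(B(x,\|v\|))}\,dv\,dw .$$
A segment starting at $x$ has at most a fraction $C_R/(1+\|x\|)$ of its length in $B_R$. If $y$ has law $\mu$, then $\mu(B(x,\|y-x\|))$ is uniform on $[0,1]$. Partition $\mathbb R^d$ into cubes $Q$ of diameter $\varepsilon$, and set $a_Q=1+\operatorname{dist}(0,Q)$. Then
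$$\int_{B_R}\Psi\le C_R\int\frac{f(x)}{1+\|x\|}\log\frac1{\mu(B(x,\varepsilon))}\,dx\le C_R\sum_Q\frac{\mu(Q)}{a_Q}\log\frac1{\mu(Q)} .$$
The sum is finite because $p\log(1/p)\le ap+e^{-a}$. Thus $\Psi<\infty$ almost everywhere.

Suppose that $\Psi(z)<\infty$ and that $z$ is at distance at least $\varepsilon$ from the support. Only $\|v\|\ge\varepsilon$ contributes to $S_u(z)$. So $S_u(z)$ is at most the part of the integral $\Psi(z)$ on which $\mu(B(x,\|v\|))\le u$. It is therefore bounded and tends to zero as $u\to0$. Apply (4) and let $\varepsilon$ decrease to zero along a sequence. □

### 3.5 Convergence: proof of Theorem 1(b)

The next lemma shows that averaging over $w$ suppresses fine oscillations.

**Lemma 3** *Let $\delta\le1$ be a power of two, and let $0<\eta<1$. Let $G\ge0$ and $\beta\in L^2$ vanish outside $[-1,2)^d$. Suppose that on every dyadic cube of side $\delta$, the average of $G$ is at most $\lambda$ and the average of $\beta$ is zero. Then $F(z)=\int_\eta^1\int G(x)\beta(y)\,dv\,dw$ satisfies*
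$$\|F\|_2^2\lesssim\delta^{1/2}\eta^{-d}\lambda\,\|G\|_1\|\beta\|_2^2 .$$

*Proof.* With $\widehat G(\xi)=\int G(x)e^{-i\xi\cdot x}dx$, we have $\widehat F(\xi)=\int_\eta^1\widehat G((1-w)\xi)\,\widehat\beta(w\xi)\,dw$.

Covering by $\delta$-cubes shows that the integral of $G$ over any slab of width $a$ is $\lesssim\lambda\min(1,a+\delta)$. Inserting the weight $e^{-t^2}$, and then summing over slabs of width $1/\|\xi\|$ normal to $\xi$, gives
$$\int_0^1|\widehat G(t\xi)|^2dt\lesssim\iint G(x)G(x')e^{-(\xi\cdot(x-x'))^2/4}\,dx\,dx'\lesssim\lambda\|G\|_1\min\big(1,\delta+\|\xi\|^{-1}\big).$$
Apply the Cauchy–Schwarz inequality in $w$, Plancherel's theorem, and the substitution $\omega=w\xi$. Since $\|\omega\|\le\|\xi\|$,
$$\|F\|_2^2\lesssim\eta^{-d}\lambda\|G\|_1\int\min\big(1,\delta+\|\omega\|^{-1}\big)|\widehat\beta(\omega)|^2d\omega .$$

The region $\|\omega\|>\delta^{-1/2}$ contributes $\lesssim\delta^{1/2}\|\beta\|_2^2$ to the integral. For the other region, let $\widehat\varphi=\widehat\beta\,\mathbf 1\{\|\omega\|\le\delta^{-1/2}\}$. The zero averages of $\beta$ and the Poincaré inequality on each $\delta$-cube give
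$$\|\varphi\|_2^2=\langle\beta,\varphi\rangle\lesssim\delta\|\beta\|_2\|\nabla\varphi\|_2\le\delta^{1/2}\|\beta\|_2\|\varphi\|_2 .$$
So this region contributes $\lesssim\delta\|\beta\|_2^2$. □

**Lemma 4** *Let $g\in L^1$ and $0\le h\le\min(g,A)$, where $A\ge2$. For each $0<\lambda\le1$ there are a set $E$ and a function $W\ge0$ such that*
$$|E|\lesssim\frac{\|g\|_1}\lambda,\qquad\|W\|_1\lesssim\lambda\log\frac A\lambda\;\|g\|_1,\qquad\sup_{r>0}T_r(g,h)\lesssim\lambda^2+W\ \text{ outside }E .$$

Only $h$ has to be bounded. This will let us pair each level of $f$ with all higher levels at once.

*Proof.* **Decomposition.** Call the maximal dyadic cubes on which the average of $g$ exceeds $\lambda$ the *stopping cubes*, and let $\Omega$ be their union. The average of $g$ on each stopping cube is at most $2^d\lambda$. Also, $g\le\lambda$ almost everywhere off $\Omega$, and $|\Omega|\le\|g\|_1/\lambda$. Let $E_0$ be the union of $\{Mg>\lambda\}$ and the triples of the stopping cubes. Then $|E_0|\lesssim\|g\|_1/\lambda$.

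Obtain $\bar h$ from $h$ by averaging on each stopping cube, and put $\beta=h-\bar h$. Then $\bar h\le2^d\lambda$, $\beta\le h$ and $|\beta|\le A$. On each stopping cube $Q$ we have $\int_Q\beta=0$ and $\int_Q|\beta|\le2\int_Qg$. A superscript $i$, $\le i$ or $<i$ will denote restriction to the stopping cubes of side equal to, at most, or less than $2^i$.

Call a dyadic cube $D$ of side $2^j$ *admissible* if $D\not\subset E_0$. A stopping cube of side at least $2^j$ that met $3D$ would contain $D$ in its triple. So, for admissible $D$, all stopping cubes meeting $3D$ are smaller than $D$ and lie in $3D$. In particular, no dyadic cube of side $2^j$ in $3D$ lies in a stopping cube, whence
$$\int_{3D}g\le3^d\lambda|D|. \tag{6}$$

**Localization.** Put $\eta=\lambda/A$ and
$$I_D(g,h)(z)=\frac1{|D|}\int_\eta^1\!\!\int(g\mathbf 1_{3D})(x)\,(h\mathbf 1_{3D})(y)\,dv\,dw .$$
Let $z\notin E_0$ and $2^{j-1}<r\le2^j$. The dyadic cube $D\ni z$ of side $2^j$ is admissible. The range $w\le\eta$ contributes at most $\eta A\,Mg(z)\le\lambda^2$ to $T_r(g,h)(z)$. Hence, at $z$,
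$$T_r(g,h)\lesssim\lambda^2+I_D(g,h)\le\lambda^2+I_D(g,\bar h)+I_D(g\mathbf 1_{\Omega^c},h)+I_D(g\mathbf 1_\Omega,\beta).$$

On nonnegative functions, $I_D\lesssim T_{3\sqrt d\,2^j}$. By (1) and symmetry, the two middle terms are $\lesssim\lambda Mg(z)\le\lambda^2$. Sort the last term by the size of the larger of the two stopping cubes involved. It equals $\sum_{s\ge1}F_{D,s}$, where
$$F_{D,s}=I_D\big(g^{j-s},\beta^{\le j-s}\big)+I_D\big(g^{<j-s},\beta^{j-s}\big).$$

**Two estimates.** Write $m_{D,s}=\int_{3D}g^{j-s}$. For admissible $D$,
$$\|F_{D,s}\|_1\lesssim\lambda\,m_{D,s},\qquad\|F_{D,s}\|_2^2\lesssim2^{-s/2}\eta^{-d}\lambda^2A\,m_{D,s}. \tag{7}$$
To see this, translate and rescale so that $D=[0,1)^d$. In each term of $F_{D,s}$, one argument has $L^1(3D)$ norm $\lesssim m_{D,s}$. By (6), the other has $L^1(3D)$ norm $\lesssim\lambda$. The first estimate follows from Fubini's theorem.

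For the second estimate, take $\delta=2^{-s}$. On every dyadic $\delta$-cube, the first argument of each term has average at most $2^d\lambda$. Indeed, it vanishes on cubes strictly inside a stopping cube, and on all other dyadic cubes the average of $g$ is at most $2^d\lambda$. The second argument has average zero on every dyadic $\delta$-cube. Now apply Lemma 3 and $|\beta|^2\le A|\beta|$.

**Summation.** For fixed $s$, the sum of $m_{D,s}$ over admissible cubes of all sizes is at most $3^d\|g\|_1$. Put $s_0=\lceil2(d+2)\log_2(1/\eta)\rceil$ and
$$W=\sum_{s\le s_0}\sum_D|F_{D,s}|,\qquad V=\sum_{s>s_0}\Big(\sum_D|F_{D,s}|^2\Big)^{1/2},$$
with $D$ ranging over admissible cubes. Outside $E_0$ we have $\sup_rT_r(g,h)\lesssim\lambda^2+W+V$. By (7),
$$\|W\|_1\lesssim s_0\lambda\|g\|_1,\qquad\|V\|_2^2\lesssim2^{-s_0/2}\eta^{-d}\lambda^2A\|g\|_1\le\lambda^4\|g\|_1 .$$
Chebyshev's inequality gives $|\{V>\lambda^2\}|\lesssim\|g\|_1$. Take $E=E_0\cup\{V>\lambda^2\}$. □

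*Proof of Theorem 1(b).* Let $A_m=2^{4^m}$. For $m\ge1$, put
$$g_m=f\,\mathbf 1\{f>A_{m-1}\},\qquad h_m=f\,\mathbf 1\{A_{m-1}<f\le A_m\}.$$
We claim that
$$\lim_{n\to\infty}\sup_{r>0}T_r(g_n,g_n)=0\quad\text{almost everywhere}. \tag{8}$$

Assume (3). Apply Lemma 4 to $g_m,h_m,A_m$ with $\lambda=2^{-m}$, obtaining $E_m$ and $W_m$. Both $|E_m|$ and $\|W_m\|_1$ are $\lesssim2^m\|g_m\|_1$. Since $f>A_{m-1}$ implies $2^{m-1}<(\log_2f)^{1/2}$,
$$\sum_m2^m\|g_m\|_1\lesssim\int f(\log_+f)^{1/2}<\infty .$$
So almost every $z$ lies in only finitely many $E_m$ and satisfies $\sum_mW_m(z)<\infty$. Recall that $T_r$ is symmetric and $g_n=\sum_{m\ge n}h_m$. For such $z$ and large $n$,
$$T_r(g_n,g_n)(z)\le2\sum_{m\ge n}T_r(g_m,h_m)(z)\lesssim\sum_{m\ge n}\big(4^{-m}+W_m(z)\big).$$
This proves (8) under (3).

Now let $d=1$, with $f$ arbitrary. For $g\ge0$, integration by parts gives $\int_0^rg(z\pm s)s^{-1/2}ds\le4\sqrt r\,Mg(z)$. Using $s+t\ge2\sqrt{st}$,
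$$T_r(g,g)(z)=\frac1r\iint_{s,t>0,\ s+t\le r}\frac{g(z-s)g(z+t)}{s+t}\,ds\,dt\le8\,(Mg(z))^2 .$$
Since $\|g_n\|_1\to0$, the decreasing sequence $Mg_n$ tends to zero almost everywhere. So (8) holds here as well.

Finally,
$$T_r(f,f)=T_r(f+g_n,f-g_n)+T_r(g_n,g_n).$$
The function $f-g_n$ is bounded. By (2), the first term tends almost everywhere to $f^2-g_n^2$ as $r\to0$. Letting $n\to\infty$ and using (8), we obtain $T_r(f,f)\to f^2$ almost everywhere. Lemma 2(ii) completes the proof. □

### 3.6 Divergence: proof of Theorem 1(c)

The building block uses $J$ distance scales. At each scale, part of the segment average has mean of order one but is nonzero with probability only $O(1/J)$. With probability bounded below, some scale then produces a value of order $J$. The difficulty is to make one function serve all $J$ scales while its logarithm stays close to order $J$.

**Lemma 5** *Let $d\ge2$, and let $\nu\ge2$ be an integer. There are constants $c_\nu>0$ and $C_\nu\ge1$, depending only on $d$ and $\nu$, with the following property. For every $\varepsilon>0$ and every $J=P^\nu$ with integer $P\ge2$, there is a jointly measurable random function $b$ on $\mathbb R^d$ such that, for all $z$,*
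$$0\le b(z)\le\exp\big(C_\nu J^{1+1/\nu}\big),\qquad\mathbb E\,b(z)=1,\qquad\mathbb P\Big(\sup_{r\le\varepsilon}T_r(b,b)(z)\ge c_\nu J\Big)\ge c_\nu .$$

*Proof.* Constants in this proof may depend on $d$ and $\nu$, but not on $P$ or $\varepsilon$. Put $r_m=8^m$ and $\kappa=3(d+1)$, so that $r_m^{d+1}=2^{\kappa m}$.

**Step 1: signs and scales.** For $0\le m<J$ and $0\le i\le\nu$, let $m(i)=P^i\lfloor m/P^i\rfloor$. Attach an independent fair sign to each pair $(i,Q)$, where $0\le i<\nu$ and $Q$ is a dyadic cube. Let $\sigma_{i,m}(x)$ be the sign attached to $i$ and the cube of side $r_{m(i)}$ containing $x$. Define
$$\pi_m^\pm(x)=\sum_{i<\nu}P^{i+1}\,\mathbf 1\{\sigma_{i,m}(x)=\mp1\},\qquad\Delta_m=\sum_{i<\nu,\ P^i\mid m}P^{i+1}.$$
The index $m(i)$ changes only when $P^i$ divides $m$. With $\pi_{-1}^\pm=0$, it follows that
$$\pi_m^\pm-\pi_{m-1}^\pm\le\Delta_m,\qquad\sum_{m<J}\Delta_m=\nu JP .$$

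Starting from $\ell_{-1}=q_{-1}^\pm=1$, define side lengths and heights by
$$\ell_m=2^{-2-4\kappa\Delta_m}\ell_{m-1},\qquad q_m^\pm(x)=\sqrt J\,\Big(\frac{r_m}{\ell_m}\Big)^{(d+1)/2}2^{-2\kappa\pi_m^\pm(x)} .$$
The heights are constant on dyadic unit cubes. Because $d\ge2$,
$$\frac{\ell_mq_m^\pm}{\ell_{m-1}q_{m-1}^\pm}\ge\Big(\frac{\ell_{m-1}}{\ell_m}\Big)^{(d-1)/2}2^{-2\kappa\Delta_m}\ge2. \tag{9}$$

The signs have the following purpose. If $x$ and $y$ lie in one dyadic cube of side $r_{j+1}$, where $0\le j<J$, then
$$q_m^+(x)\,q_m^-(y)\,\ell_m^{d+1}\le J\,r_j^{d+1}\,2^{-\kappa|m-j|}\qquad(0\le m<J). \tag{10}$$
The left side equals $J2^{\kappa m-2\kappa(\pi_m^+(x)+\pi_m^-(y))}$, so the case $m\le j$ is immediate.

For $m>j$, take the largest $i$ with $m(i)>j$. It exists and is less than $\nu$, since $m(0)=m$ and $m(\nu)=0$. Then $m-j\le m-m(i+1)<P^{i+1}$. The points share a cube of side $r_{m(i)}$, so $\sigma_{i,m}(x)=\sigma_{i,m}(y)$. Whichever value this sign takes, $\pi_m^+(x)+\pi_m^-(y)\ge P^{i+1}>m-j$. This proves (10).

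**Step 2: cascades.** Given the signs, attach two variables $\chi_Q^\pm$ to every dyadic cube $Q$ of side $\ell_m$, for $0\le m<J$. All these variables are conditionally independent. The variable $\chi_Q^\pm$ equals $q_m^\pm/q_{m-1}^\pm$ with probability $q_{m-1}^\pm/q_m^\pm$, and is zero otherwise. This is possible by (9). Let $b^\pm(x)$ be the product of $\chi_Q^\pm$ over the $J$ cubes containing $x$.

Let $\zeta$ be uniform on $[0,r_J)^d$ and independent of everything else. Let $\mathcal F$ be the $\sigma$-field generated by $\zeta$ and the signs. Then $\mathbb E[b^\pm(x)\mid\mathcal F]=1$.

If the smallest cascade cube shared by $x$ and $x'$ has side $\ell_m$, the conditional mean of $b^\pm(x)b^\pm(x')$ is $q_m^\pm(x)$. If they share none, it is one. Thus
$$\mathbb E[b^\pm(x)b^\pm(x')\mid\mathcal F]\le1+\sum_{m<J}q_m^\pm(x)\,\mathbf 1\{\|x-x'\|_\infty\le\ell_m\}. \tag{11}$$
Since $\log_2(1/\ell_{J-1})=2J+4\kappa\nu JP$, we also have $b^\pm\le q_{J-1}^\pm\le\exp(C_\nu J^{1+1/\nu})$.

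**Step 3: one distance scale.** Fix $0\le j<J$ and write $r=r_j$. Take $s,t$ uniform on $[r,2r]$ and $\theta$ uniform on $\{1\}\times[0,1]^{d-1}$, independently. Put
$$x=\zeta-s\theta,\qquad y=\zeta+t\theta .$$
Call $(x,y)$ *good* if both points lie in one dyadic cube of side $r_{j+1}$ and $\pi_j^+(x)=\pi_j^-(y)=0$. Let $\Gamma_j$ be the average over $(s,t,\theta)$ of $b^+(x)b^-(y)\mathbf 1\{(x,y)\text{ is good}\}$.

Under the substitution $v=(s+t)\theta$, $w=s/(s+t)$, we have $dv\,dw=(s+t)^{d-2}\,ds\,dt\,d\theta$. Hence
$$T_{4\sqrt d\,r_j}(b^+,b^-)(\zeta)\gtrsim\Gamma_j. \tag{12}$$
Clearly $\mathbb E[\Gamma_j\mid\mathcal F]\le1$. We now show that
$$\mathbb E\,\Gamma_j\ge2^{-d}4^{-\nu},\qquad\mathbb P(\Gamma_j>0)\lesssim\frac1J,\qquad\mathbb E\,\Gamma_j^2\lesssim J. \tag{13}$$

*The mean.* Each coordinate of $y-x$ lies in $[0,r_{j+1}/2]$. Over the choice of $\zeta$, the points therefore share a cube of side $r_{j+1}$ with probability at least $2^{-d}$. Since $y_1-x_1\ge2r_j$, they share no cube of side at most $r_j$. The $2\nu$ signs that determine $\pi_j^+(x)$ and $\pi_j^-(y)$ are thus independent. They take the required values with probability $4^{-\nu}$.

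*The probability of a nonzero value.* Divide the parameter domain into $(r/\ell_j)^{d+1}$ boxes, with sides $\ell_j$ in $s,t$ and $\ell_j/r$ in the free coordinates of $\theta$. On each box, $(x,y)$ meets $O(1)$ pairs of dyadic cubes of side $\ell_j$.

Consider such a pair of cubes containing a good $(x,y)$. Given $\mathcal F$, the probability that neither $b^+$ nor $b^-$ vanishes identically on its cube is at most
$$\frac1{q_j^+(x)q_j^-(y)}=\frac1J\Big(\frac{\ell_j}r\Big)^{d+1}.$$
A union bound gives the second estimate in (13).

*The second moment.* Fix a good $(x,y)$, and let $(x',y')$ come from independent parameters $(s',t',\theta')$. The event $\|x-x'\|_\infty\le\ell$ confines $s'$ to an interval of length $2\ell$. Given $s'$, it confines each free coordinate of $\theta'$ to an interval of length at most $2\ell/r$. Its probability is therefore at most $(2\ell/r)^d$.

Requiring also $\|y-y'\|_\infty\le\ell'$ confines $t'$ and gives a further factor $2\ell'/r$. The same bounds hold with $x$ and $y$ exchanged. By (11), $\mathbb E[\Gamma_j^2\mid\mathcal F]$ is at most a constant times the supremum, over good pairs, of
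$$1+\sum_m\frac{\ell_m^d}{r^d}\big(q_m^+(x)+q_m^-(y)\big)+\sum_m\sum_{n\le m}\frac{\ell_m^d\ell_n}{r^{d+1}}\big(q_m^+(x)q_n^-(y)+q_n^+(x)q_m^-(y)\big).$$
Since $\ell_m\le2^{-4\kappa m}$, we have $\ell_m^dq_m^\pm\le(J2^{\kappa m}\ell_m^{d-1})^{1/2}\le\sqrt J\,2^{-m}$. The single sum is therefore $\lesssim\sqrt J$. By (9), $\sum_{n\le m}\ell_nq_n^\pm\le2\ell_mq_m^\pm$. By (10), the double sum is then at most $4J\sum_m2^{-\kappa|m-j|}\lesssim J$. This proves (13).

**Step 4: combining the scales.** For different $j$, the ranges of $x_1$ are at distance at least $6$ from each other, and so are the ranges of $y_1$. The variables $\Gamma_j$ thus use disjoint cascade variables and are independent given $\mathcal F$. For $\Gamma=\sum_j\Gamma_j$, we obtain
$$\mathbb E\,\Gamma\gtrsim J,\qquad\mathbb E\,\Gamma^2\le J^2+\sum_j\mathbb E\,\Gamma_j^2\lesssim J^2 .$$
The Paley–Zygmund inequality, $\mathbb P(\Gamma\ge\mathbb E\Gamma/2)\ge(\mathbb E\Gamma)^2/(4\mathbb E\Gamma^2)$, gives a constant $c>0$ with $\mathbb P(\Gamma\ge cJ)\ge2c$.

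By (13), the expected number of nonzero $\Gamma_j$ is at most a constant $C$. This number exceeds $C/c$ with probability at most $c$. Therefore
$$\mathbb P\big(\max_j\Gamma_j\ge c^2J/C\big)\ge c. \tag{14}$$

Set $b(z)=\frac12(b^++b^-)(\zeta+\Lambda z)$, where $\Lambda=4\sqrt d\,r_J/\varepsilon$. The law of $(b^+,b^-)$ is invariant under translations in $r_J\mathbb Z^d$, so the law of $b$ is invariant under all translations. Equations (12) and (14) give the last claim of the lemma at $z=0$, and hence at every $z$. The other two claims follow from Step 2. □

*Proof of Theorem 1(c).* List each integer $\nu\ge2$ exactly $\lceil1/c_\nu\rceil$ times, in increasing order. This gives a sequence $\nu_n\to\infty$ with $\sum_nc_{\nu_n}=\infty$. Put
$$\alpha_n=\frac12\Big(1-\frac1{\nu_n}\Big),\qquad a_n=\Big(\frac n{c_{\nu_n}J_n}\Big)^{1/2},\qquad L_n=C_{\nu_n}J_n^{1+1/\nu_n}.$$
Since $\alpha_n(1+1/\nu_n)<1/2$, we can choose $J_n=P_n^{\nu_n}$ so large that $a_nL_n^{\alpha_n}\le2^{-n}$. Take independent functions $b_n$ from Lemma 5 with parameters $\nu_n$, $J_n$ and $\varepsilon=1/n$. Define
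$$F=\Big(1+\sum_{n\ge1}a_nb_n\Big)\mathbf 1_{[0,1]^d}.$$

For $0<\alpha<1/2$, the function $\Phi(t)=t\log^\alpha(e+t)$ is convex on $[0,\infty)$. Apply Jensen's inequality with weights $2^{-n-1}$, $n\ge0$, and use $2^{n+1}a_nb_n\le2e^{L_n}$. On the cube, this gives
$$\Phi(F)\le\tfrac12\Phi(2)+\sum_{n\ge1}2^{-n-1}\Phi(2^{n+1}a_nb_n)\lesssim1+\sum_{n\ge1}a_nL_n^\alpha b_n .$$
Since $\alpha\le\alpha_n$ for large $n$, we get $\mathbb E\int\Phi(F)<\infty$. Let $\alpha$ increase to $1/2$ along a sequence. Almost surely, $F$ is integrable and $\int F(\log_+F)^\alpha<\infty$ for all $0<\alpha<1/2$.

Fix $z\in(0,1)^d$. The events
$$\Big\{\sup_{r\le1/n}T_r(a_nb_n,a_nb_n)(z)\ge n\Big\}$$
are independent, and have probabilities at least $c_{\nu_n}$. By the second Borel–Cantelli lemma, infinitely many occur almost surely. For large $n$, the ball $B(z,1/n)$ lies in the cube, where $F\ge a_nb_n$. So $\limsup_{r\to0}T_r(F,F)(z)=\infty$ almost surely.

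By Fubini's theorem, some realization has this property at almost every $z\in[0,1]^d$ and also satisfies the integrability bounds. Set $f=F/\int F$ and apply Lemma 2(iii). □

## 4 Examples and results

The examples in this section are analytical; no simulation is used.

**Densities covered.** Condition (3) holds whenever $\int f\log_+f<\infty$, and in particular for every density in some $L^p$ with $p>1$. If $f$ is also positive almost everywhere on its support, parts (a) and (b) together give convergence almost everywhere on $\mathbb R^d$. This includes the Gaussian and uniform densities tested by Elreedy et al. (2023).

**A rough density.** Let $f_0(x)$ be proportional to $\|x\|^{-d}\log^{-2}(1/\|x\|)$ on $B_{1/2}$, and zero elsewhere. For a dense sequence $(x_n)$, put $f(x)=\sum_{n\ge1}2^{-n}f_0(x-x_n)$. Then $f\log_+f$ has infinite integral on every nonempty open set. However, $f_0$ satisfies (3), and so does $f$, by convexity of $t\log^{1/2}(e+t)$. Its SMOTE density still converges almost everywhere.

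**A finite-sample bound.** Let $f$ be uniform on the disk of radius $3$, and take $z=0$. Balls containing $0$ with radius at most $3/2$ lie inside the disk. The argument for (5) therefore gives $S_u(0)=f(0)$ for $u<1/4$. Also,
$$S_1(0)=f(0)\int_0^1\max(w,1-w)^{-2}\,dw=2f(0),$$
so $S_u(0)\le8f(0)$ for $u\ge1/4$. Lemma 1 yields
$$\Big|\frac{p_{N,K}(0)}{f(0)}-1\Big|\le7\,\mathbb P(U\ge1/4)=7\,\mathbb P\big(\mathrm{Bin}(N-1,1/4)\le K\big).$$
For $N=50$ and $K=5$, one of the settings of Elreedy et al. (2023), the bound is below $0.06$.

## 5 Conclusions and future work

The exact SMOTE density converges to the minority density almost everywhere on $\{f>0\}$ under the condition $\int f(\log_+f)^{1/2}<\infty$, and without any condition on the line. In dimensions two and higher, no smaller power of the logarithm suffices.

Two questions remain open here. Our sharpness statement concerns powers of the logarithm, so it does not exclude weakening (3) by a factor that grows more slowly than every such power. We also make no convergence claim at points of the support where $f=0$, which can form a set of positive Lebesgue measure.
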